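# How Many Levels Force an Equitable Sequence of Committees?

Claude

*Autonomous unpublished manuscript*

## Abstract

In each of $\tau$ levels, each of $n$ agents nominates one of $m$ candidates, and a possibly empty committee of at most $k<m$ candidates is elected. The committee sequence is *egalitarian* if every agent is satisfied at least $y$ times, and *equitable* if every agent is satisfied exactly $y$ times. We ask how many levels guarantee such a sequence with $y\ge1$, provided that nobody abstains. Let $\Lambda=\log\frac{m}{m-k}$. For fixed $\varepsilon>0$ and all $k<m\le n^{1-\varepsilon}$, the answer is $\Theta(n\log n/\Lambda)$ in the equitable case, against $\Theta(\log n/\Lambda)$ in the egalitarian case. For $k=m-1$ and $m=o(\sqrt n)$, the equitable threshold is $(\frac12+o(1))\,n\log n/\log m$. Moreover, if $k$ is a proper divisor of $m\le n^{1-\varepsilon}$ and $\tau$ is large, then the best equitable score that can be guaranteed is $k\tau/m-\Theta(n\log n)$.

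## 1 Prologue

Deltl, Fluschnik, and Bredereck [11] introduced egalitarian and equitable committee sequences. Their motivation was that a single committee treats all agents equally only if it satisfies everybody or nobody. With several levels there can be other solutions, and they studied the complexity of deciding whether one exists.

More levels thus make equity possible. Do they eventually make it unavoidable? If so, after how many levels, and how much satisfaction do the agents lose by insisting on exactly equal treatment?

**Example 1.** Four agents plan a holiday. Each day they go hiking (H), visit a museum (M), or stay in. Their nominations are as follows.

| | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $a_1$ | H | H | H | H | H |
| $a_2$ | H | M | M | M | M |
| $a_3$ | M | H | M | M | M |
| $a_4$ | M | M | H | M | M |

Let $\gamma_t$ be $1$, $-1$, or $0$ according to whether day $t$ has H, M, or no activity. On the first four days, equal satisfaction requires $\gamma_1=\gamma_2=\gamma_3$ and $\gamma_4=-2\gamma_1$. So the only equitable four-day plan is to stay in. With five days, the plan (H, H, H, M, M) satisfies everybody three times.

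Formally, let $A$ be a set of $n$ agents and $C=\{c_0,\dots,c_{m-1}\}$ a set of candidates. A *complete profile* is a sequence of maps $u_1,\dots,u_\tau\colon A\to C$. A *committee sequence* consists of sets $C_1,\dots,C_\tau\subseteq C$ of size at most $k$, where $1\le k<m$. The *score* of agent $a$ is $|\{t: u_t(a)\in C_t\}|$. The sequence is *equitable* if all agents have the same score. We study the following two thresholds.

> $T_Q(n,m,k)$ is the largest number of levels of a complete profile that has no equitable sequence with positive score.
>
> $T_G(n,m,k)$ is the largest number of levels of a complete profile that has no sequence giving every agent a positive score.

The model of [11] also allows abstentions and can require $x\ge1$ satisfied agents per level. With either feature, no number of levels guarantees equity. For abstentions, consider an agent who never nominates. For $x\ge 1$, see Remark 1.

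**Related Work.** Böhm, Bredereck, and Fluschnik [6] study rules for electing egalitarian sequences. Elkind, Neoh, and Teh study egalitarian welfare in temporal elections [12], and the complexity and price of equitability for public chores [13]. We know of no work on the number of levels that forces an equitable sequence.

One case is classical. For $m=2$ and $k=1$, rename the candidates in each level so that one fixed agent always nominates $c_0$. Then $T_Q(n,2,1)$ is the largest number of vectors in $\{0,1\}^{n-1}$ with distinct subset sums. This is the coin-weighing problem, whose answer $(\frac12+o(1))\,n\log_2 n$ is due to Erdős and Rényi [14], Lindström [16], and Cantor and Mills [9].

For $m\ge3$, two difficulties arise.

- The usual pigeonhole argument on prefix sums, also known from factorization theory [18], does not control committee sizes. It covers only $k=m-1$. We handle general $k$ with the polynomial method for Sperner capacity [2, 5, 8].
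- A level with many nominated candidates offers many committees, and a lower bound must defeat all of them. For this we use codes with many disjoint recovery sets [15, 20].

Equitable sequences are also regular spanning subhypergraphs of the hypergraph of supporter sets. A general regular multi-hypergraph on $n$ vertices can have degree $n^{(1/2+o(1))n}$ and still be indecomposable [3, 4]. The structure of levels is what makes our bounds polynomial.

**Our Contributions.** The table gives an overview. Here $\Lambda=\log\frac m{m-k}$, and constants may depend on a fixed $\varepsilon>0$.

| Quantity | Range | Egalitarian | Equitable |
|---|---|---|---|
| threshold | $k<m\le n^{1-\varepsilon}$ | $\Theta(\log n/\Lambda)$ | $\Theta(n\log n/\Lambda)$ |
| threshold | $2k\le m\le n^{1-\varepsilon}$ | $\Theta(\frac mk\log n)$ | $\Theta(\frac mk n\log n)$ |
| threshold | $k=m-1$, $m=o(\sqrt n)$ | $\Theta(\frac{\log n}{\log m})$ | $(\frac12+o(1))\frac{n\log n}{\log m}$ |
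| worst-case loss against $k\tau/m$ | $k\mid m$, $k<m\le n^{1-\varepsilon}$, $\tau\ge\frac mkn\log n$ | $O(\sqrt n)$ | $\Theta(n\log n)$ |

The egalitarian column follows from standard arguments (Observations 1 and 2). Our results are the equitable thresholds (Theorems 1 and 3) and the equitable loss (Theorems 2 and 4). Two consequences stand out:

- Throughout the range $k<m\le n^{1-\varepsilon}$, equity needs $\Theta(n)$ times as many levels as egalitarianism.
- For $k=m-1$, a level offers $2^m-1$ committees. Yet for $m=o(\sqrt n)$ it is worth only about $\log m$ two-candidate levels in the worst case.

## 2 Preliminaries and Basic Observations

Logarithms are binary, $[N]=\{1,\dots,N\}$, and asymptotic notation refers to $n\to\infty$. We assume $m\le n$, since at most $n$ candidates are nominated per level. We use that
$$k/m\le\Lambda\le\log m,\qquad\text{and}\qquad \Lambda\le 2k/m\ \text{ if } 2k\le m .$$

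A complete profile is *blocking* if it has no equitable sequence with positive score. Since committees may be empty, deleting levels keeps a profile blocking.

**Basic Observations.** We first settle the egalitarian case.

**Observation 1.** *For fixed $\varepsilon>0$ and $k<m\le n^{1-\varepsilon}$, we have $T_G(n,m,k)=\Theta(\log n/\Lambda)$.*

*Proof.* Independent uniformly random committees of size $k$ leave $n2^{-\Lambda\tau}$ agents with score zero in expectation. Hence $T_G\le\log n/\Lambda$.

One level in which all candidates are nominated shows $T_G\ge1$. Now let $\tau=\lfloor\frac\varepsilon2\log n/\Lambda\rfloor$ and choose all nominations independently and uniformly. A fixed sequence of size-$k$ committees satisfies every agent with probability at most $\exp(-n^{1-\varepsilon/2})$. There are at most $m^{k\tau}\le\exp(m\log^2n)$ such sequences. So $T_G\ge\tau$ for large $n$. ∎

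The next observation uses the bitwise rounding of Lovász, Spencer, and Vesztergombi [17]. It relies on Spencer's theorem [19]: any finite family of vectors in $\{-1,0,1\}^n$ can be signed so that its sum has maximum norm $O(\sqrt n)$.

**Observation 2.** *Every complete profile has a sequence in which all scores are at least $k\tau/m-O(\sqrt n)$.*

*Proof.* Choose $J$ with $2^J\ge\tau$. In every level, give the candidates weights in $[0,1]$ that sum to $k$, are multiples of $2^{-J}$, and are within $2^{-J}$ of $k/m$. Every fractional score is then at least $k\tau/m-1$.

For $j=J,\dots,1$, pair up within each level the weights that are odd multiples of $2^{-j}$. In each pair, move $2^{-j}$ from one weight to the other. By Spencer's theorem, the directions can be chosen so that each score changes by $O(2^{-j}\sqrt n)$. In the end all weights are $0$ or $1$. ∎

Our formula for $T_Q$ needs some upper bound on $m$, as the following shows.

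**Observation 3.** $T_Q(n,n,n-1)=1$.

*Proof.* A single level is blocking exactly if all its nominations are distinct. Given two such levels, satisfy one agent in the first and all others in the second. ∎

## 3 Non-Existence

In this section we construct long blocking profiles.

**Theorem 1.**

1. *For fixed $\varepsilon>0$ and $k<m\le n^{1-\varepsilon}$, we have $T_Q(n,m,k)=\Omega(n\log n/\Lambda)$.*
2. *For $k<m=o(\sqrt n)$, we have $T_Q(n,m,k)\ge(\frac12-o(1))\,n\log n/\log m$.*

In our profiles, equity implies a linear relation in which a committee $C'$ enters only through the integer
$$\gamma(C')=|C'|-m\cdot\mathbf 1[c_0\in C'].$$
This integer is zero only if $C'=\emptyset$, and it lies in
$$\Delta=\{0,1,\dots,k\}\cup\{1-m,\dots,k-m\}.$$
Call a family $g_1,\dots,g_h$ of integer vectors, with repetitions allowed, *free* if $\sum_t\gamma_tg_t=0$ with all $\gamma_t\in\Delta$ implies that all $\gamma_t$ are zero.

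We first build large free families of 0/1-vectors, then codes that enforce the relation, and finally the profile.

### 3.1 Free Families Can Be Large

Our first family exploits the asymmetry of $\Delta$: positive coefficients are at most $k$, while negative ones are at most $k-m$.

**Lemma 1.** *Let $R=\max\{1,\lfloor m/(2k)\rfloor\}$ and $\lambda=\lceil 3m/(m-k)\rceil$. For every $L\ge1$, the family consisting of $R$ copies of each vector $g_i=(\lambda^i,\lambda^{2i})$, $0\le i<L$, is free. Moreover, $R/\log\lambda\ge1/(12\Lambda)$.*

*Proof.* Let $\kappa=Rk$. We have $\kappa\le m/2$ or $\kappa=k$, and in both cases
$$\lambda-1\ge\frac{2m}{m-k}\ge\frac{2\kappa}{m-\kappa}.\tag{1}$$
Consider a relation with coefficients in $\Delta$. If no coefficient is negative, the first coordinate shows that all are zero.

Otherwise, let $\sigma_i$ be the sum of the coefficients of the copies of $g_i$. Let $t$ be the largest index such that a copy of $g_t$ has a negative coefficient. Then $\sigma_i\le\kappa$ for all $i$, $\sigma_t\le\kappa-m$, and $\sigma_i\ge0$ for $i>t$.

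Apply the linear map $\ell(\alpha,\beta)=\alpha-\beta/\lambda^{t+1}$. The value $\ell(g_i)=\lambda^i(1-\lambda^{i-t-1})$ lies in $(0,\lambda^i)$ for $i<t$, is at least $\lambda^t/2$ for $i=t$, and is nonpositive for $i>t$. By (1),
$$0=\sum_i\sigma_i\,\ell(g_i)<\frac{\kappa\lambda^t}{\lambda-1}-\frac{(m-\kappa)\lambda^t}{2}\le0,$$
a contradiction.

For the last claim, note that $\log\lambda\le\Lambda+2$. If $2k\le m$, then $\log\lambda\le3$ and $R\ge m/(4k)\ge1/(4\Lambda)$. Otherwise $\Lambda>1$, and so $\log\lambda\le3\Lambda$. ∎

The second family yields the sharp constant.

**Lemma 2.** *For integers $j\ge1$ and $W\ge2$, there is a free family of at least $j-1+j\log W/\log m$ vectors in $\mathbb Z^j$ with entries of absolute value at most $W$.*

*Proof.* Take the vectors $We_i-e_{i+1}$ for $i\in[j-1]$, where $e_i$ is the $i$th unit vector. For every integer $l\ge0$ with $m^l<W^j$, add the vector of base-$W$ digits of $m^l$.

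The map $z\mapsto\sum_iz_iW^{i-1}$ sends the first kind of vectors to $0$ and the second kind to distinct powers of $m$. No nonzero element of $\Delta$ is divisible by $m$. Hence, by considering the lowest power involved, a relation with coefficients in $\Delta$ involves no vector of the second kind. The vectors of the first kind are linearly independent. ∎

Next we pass to 0/1-vectors. We use the triangular construction from coin weighing [16], in its Fourier form [7].

**Lemma 3.** *Let $g_1,\dots,g_h\in\mathbb Z^j$ be free, with entries of absolute value at most $W$, where $W\ge1$. Let $\mathcal S$ be a collection of sets $S\subseteq[d]$ with $2^{|S|-1}\ge W$. Then there is a free family of $h|\mathcal S|$ vectors in $\{0,1\}^{b}$, where $b=j2^d$.*

*Proof.* For $f\colon\{0,1\}^d\to\mathbb Z$, put
$$F_S(f)=2^{|S|-d}\sum_{\xi\in\{0,1\}^d}(-1)^{\sum_{i\in S}\xi_i}f(\xi).$$
For $S\in\mathcal S$ and an integer $w$ with $|w|\le W$, choose $|w|$ patterns in $\{0,1\}^S$. Take them of even weight if $w\ge0$ and of odd weight otherwise. Let $f_{S,w}(\xi)$ indicate whether $\xi|_S$ is a chosen pattern.

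Then $F_S(f_{S,w})=w$. Also $F_S(f_{S',w})=0$ whenever $S\not\subseteq S'$, because $f_{S',w}$ does not depend on the coordinates in $S\setminus S'$.

Let $v_{S,t}$ be the concatenation of the value tables of $f_{S,g_t(1)},\dots,f_{S,g_t(j)}$. Suppose that $\sum\gamma_{S,t}v_{S,t}=0$ with coefficients in $\Delta$, not all zero. Choose $S$ inclusion-maximal such that some $\gamma_{S,t}\ne0$. Applying $F_S$ to each of the $j$ tables gives $\sum_t\gamma_{S,t}g_t=0$, a contradiction. ∎

### 3.2 Many Candidates Need Few Additional Agents

A *code* of length $N$ and dimension $B$ over a ring $\mathcal R$ is a family $w_1,\dots,w_N\in\mathcal R^B$ with the following property. For every $\beta\in[B]$, there are pairwise disjoint *recovery sets* $I_{\beta,1},\dots,I_{\beta,m-1}\subseteq[N]$ with
$$\sum_{i\in I_{\beta,s}}w_i=e_\beta\qquad\text{for all }s\in[m-1].\tag{2}$$
This is a private information retrieval code [15] in which all recovery coefficients equal $1$.

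We need the characteristic of $\mathcal R$ to be zero or large. Part (a) below is a standard construction from affine planes. Part (b) combines Reed–Muller codes (see [20]) over several prime fields.

**Lemma 4.**

*(a) For every prime $p\ge m$, there is a code over $\mathbb Z$ with $B=p^2$ and $N\le p^2+mp$.*

*(b) Let $P,D\ge2$ be integers with $P^{D-1}\ge m$, and suppose that $[P,2P]$ contains $J\ge 1$ primes. Then there is a code over $\mathbb Z_Q$, for some $Q\ge P^J$, with $B\ge(P-1)^D/D!$ and $N\le J(2P)^D$.*

*Proof.* (a) Identify $[B]$ with $\mathbb F_p^2$ and fix $m-1$ directions. Take the vector $-e_\beta$ for every point $\beta$. Take also the vector $\sum_{\beta\in\ell}e_\beta$ for every line $\ell$ in one of the fixed directions. Each such line through $\beta$ yields a recovery set for $\beta$, consisting of the line and its points other than $\beta$. These $m-1$ sets are disjoint.

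(b) Let $B=\binom{P-2+D}{D}\ge(P-1)^D/D!$, and let $p\in[P,2P]$ be prime. The polynomials of total degree at most $p-2$ form a space of functions on $\mathbb F_p^D$ of dimension at least $B$. Hence there are such polynomials $f_1,\dots,f_B$ and points $\xi_1,\dots,\xi_B$ such that the vectors $w_\xi=(f_1(\xi),\dots,f_B(\xi))$ satisfy $w_{\xi_\beta}=-e_\beta$.

Since $\sum_{\alpha\in\mathbb F_p}\alpha^i=0$ for $0\le i\le p-2$, the vectors $w_\xi$ sum to zero along every line. So the lines through $\xi_\beta$, with $\xi_\beta$ removed, are disjoint recovery sets for $\beta$. There are at least $p^{D-1}\ge m$ of them. This gives a code over $\mathbb F_p$ of length $p^D$.

Take these codes for $J$ primes with product $Q$, so that $\mathbb Z_Q\cong\prod_p\mathbb F_p$. Regard each vector over $\mathbb F_p$ as a vector over $\mathbb Z_Q$ that vanishes in the other factors, and concatenate the codes. For each $\beta$ and $s$, the union of the $J$ recovery sets with index $(\beta,s)$ satisfies (2). These unions are disjoint for distinct $s$. ∎

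### 3.3 Free Families and Codes Block Equity

**Construction 1.** Let $v_1,\dots,v_h\in\{0,1\}^b$ be free. Fix a code of length $N$ and dimension $B$, either over $\mathbb Z$ or over $\mathbb Z_Q$ with $Q>mh$. Let $n>Nb$.

There is an agent $a_{i,r}$ for every $(i,r)\in[N]\times[b]$, and there are $n-Nb$ *dummy* agents. There is a level for every $(\beta,t)\in[B]\times[h]$. In this level, $a_{i,r}$ nominates
$$\begin{cases}c_s,&\text{if } i\in I_{\beta,s}\text{ and }v_t(r)=1,\\ c_0,&\text{if there is no such }s.\end{cases}$$
The dummy agents always nominate $c_0$. ⋄

**Lemma 5.** *The profile of Construction 1 is blocking. Hence $T_Q(n,m,k)\ge Bh$.*

*Proof.* Let $(C_{\beta,t})$ be an equitable sequence. Comparing the score of $a_{i,r}$ with that of a dummy agent gives
$$\sum_{\beta,t}\ \sum_{s=1}^{m-1}\mathbf 1[i\in I_{\beta,s}]\;v_t(r)\,\bigl(\mathbf 1[c_s\in C_{\beta,t}]-\mathbf 1[c_0\in C_{\beta,t}]\bigr)=0 .$$
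Multiply by $w_i$ and sum over $i$. By (2), we obtain
$$\sum_\beta\Bigl(\sum_t\gamma(C_{\beta,t})\,v_t(r)\Bigr)e_\beta=0\qquad\text{for every }r\in[b].$$
Each inner sum thus vanishes in the ring. Its absolute value is less than $mh$, so it vanishes in $\mathbb Z$. Hence $\sum_t\gamma(C_{\beta,t})v_t=0$ for every $\beta$. Since the family is free, all committees are empty. ∎

*Proof of Theorem 1.* Let $n$ be large.

**Part 1.** We may assume $\varepsilon<1$. Put
$$d=\lfloor\tfrac\varepsilon2\log n\rfloor,\qquad W=2^{d/2-1},\qquad L=\Bigl\lfloor\frac{\log W}{2\log\lambda}\Bigr\rfloor+1 .$$
The family of Lemma 1 then has entries at most $W$. Apply Lemma 3 with $2^{d-1}$ sets of size at least $d/2$. We obtain a free family in $\{0,1\}^b$, where $b=2^{d+1}\le2n^{\varepsilon/2}$, of size
$$h=\frac{RLb}{4}\ge\frac{b\log W}{96\Lambda}=\Omega\Bigl(\frac{b\log n}{\Lambda}\Bigr).$$
Each of $m$, $R$, $L$, and $b$ is at most $n$, so $mh\le n^4$.

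Let $D=\lceil4/\varepsilon\rceil$ and $J=10D$. Let $P$ be the largest integer with $J(2P)^Db<n$. Then $P^D=\Theta(n/b)=\Omega(n^{1-\varepsilon/2})$. It follows that
$$P^{D-1}=\Omega(n^{1-3\varepsilon/4})\qquad\text{and}\qquad P^J=\Omega(n^5).$$
So $P^{D-1}\ge m$ and $P^J>mh$. By the prime number theorem, $[P,2P]$ contains $J$ primes. Lemma 4(b) gives a code with $Q>mh$, $Nb<n$, and $B=\Omega(n/b)$. By Lemma 5, $T_Q\ge Bh=\Omega(n\log n/\Lambda)$.

**Part 2.** Put $j=\lfloor\min\{(\sqrt n/m)^{1/4},\log n\}\rfloor$. Let $2^d$ be the largest power of two not exceeding $n/(j^3m^2)$, and let $b=j2^d$. Since $m=o(\sqrt n)$, both $j$ and $d$ tend to infinity.

Let $W=2^{\lfloor d/2-d^{2/3}\rfloor}$. By Chebyshev's inequality, $(1-o(1))2^d$ subsets of $[d]$ have more than $\log W$ elements. Lemmas 2 and 3 give a free family in $\{0,1\}^b$ of size
$$h\ge(1-o(1))\,b\,\frac{\log m+d/2}{\log m}=\Bigl(\frac12-o(1)\Bigr)\frac{b\log n}{\log m}.$$
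The last step uses $d=\log n-2\log m-O(\log\log n)$.

We have $\sqrt{n/b}\ge jm$. Let $p$ be the largest prime not exceeding $\sqrt{n/b}-m$. By the prime number theorem, $p=(1-o(1))\sqrt{n/b}$, and in particular $p\ge m$. Lemma 4(a) gives a code with $B=(1-o(1))n/b$ and $Nb<(p+m)^2b\le n$. Lemma 5 completes the proof. ∎

### 3.4 Further Levels Do Not Recover the Loss

If nominations never change and all $m$ candidates are nominated, some agent scores at most $k\tau/m$. By Observation 2, egalitarian sequences always come within $O(\sqrt n)$ of this benchmark. Equitable sequences do not.

**Theorem 2.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all large $n$, all $2k\le m\le n^{1-\varepsilon}$, and all $\tau$. There is a complete profile with $\tau$ levels in which every equitable sequence has score at most $\max\{0,\ k\tau/m-\delta n\log n\}$.*

*Proof.* For large $n$ we have $m\le(n-m)^{1-\varepsilon/2}$. By Theorem 1, there is a blocking profile with $n-m$ agents and $T=\Omega(\frac mkn\log n)$ levels. Add $m$ new agents, indexed $0,\dots,m-1$, who copy one old agent in these levels. If $\tau\le T$, keep the first $\tau$ levels and we are done.

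Otherwise, append $\tau-T$ levels in which all old agents nominate $c_0$ and new agent $s$ nominates $c_s$. Consider an equitable sequence with score $y$. The appended levels contribute equally to all old agents, so the first $T$ levels do as well. As these levels are blocking, they satisfy nobody. Summing the scores of the new agents gives $my\le k(\tau-T)$. ∎

*Remark 1.* In this profile, no equitable sequence satisfies anybody in the first level. So no number of levels guarantees an equitable sequence that satisfies $x\ge1$ agents in every level. ◁

## 4 Existence

We now prove the matching bounds.

### 4.1 Enough Levels Force Equity

**Theorem 3.** *For all $k<m\le n$, we have $T_Q(n,m,k)<8n\log n/\Lambda$. Moreover, $T_Q(n,m,m-1)\le(\frac12+o(1))\,n\log n/\log m$.*

We prove a stronger statement that also controls the committee sizes and the score. Let $\emptyset\ne K\subseteq[m-1]$ and $\Lambda_K=\log\frac m{m-|K|}$. Call $C_1,\dots,C_\tau$ *$K$-balanced* if

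- all sizes lie in $K\cup\{0\}$, and not all are zero, and
- every agent has score exactly $\frac1m\sum_t|C_t|$.

**Proposition 1.** *Let $2\le m\le n$. If a complete profile with $\tau\ge1$ levels has no $K$-balanced sequence, then*
$$\tau\Lambda_K\le\frac n2\log(6\tau)+\log(m\tau),\tag{3}$$
*and $\tau<8n\log n/\Lambda_K$.*

The following lemma is a case of Alon's bound on Sperner capacity [2], which extends [5, 8]. We include its short proof.

**Lemma 6.** *Let $\mathcal F\subseteq\{0,\dots,m-1\}^\tau$ contain no distinct $z,z'$ with $(z'_t-z_t)\bmod m\in K\cup\{0\}$ for all $t$. Then $|\mathcal F|\le(m-|K|)^\tau$.*

*Proof.* For $z\in\mathcal F$, consider the real polynomial
$$P_z(X)=\prod_{t=1}^\tau\ \prod_{d\in[m-1]\setminus K}\bigl(X_t-((z_t+d)\bmod m)\bigr).$$
For $z,z'\in\mathcal F$, we have $P_z(z')\ne0$ exactly if $z=z'$. So these polynomials are linearly independent. Each has degree less than $m-|K|$ in every variable, and such polynomials form a space of dimension $(m-|K|)^\tau$. ∎

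*Proof of Proposition 1.* Write $C^{<i}=\{c_0,\dots,c_{i-1}\}$. For $z\in\{0,\dots,m-1\}^\tau$, define
$$S_a(z)=|\{t: u_t(a)\in C^{<z_t}\}|\quad(a\in A),\qquad Z(z)=\sum_tz_t .$$
Let $\Psi(z)$ be the tuple of these $n+1$ numbers.

We claim that every fiber of $\Psi$ satisfies the hypothesis of Lemma 6. Suppose instead that $z\ne z'$, $\Psi(z)=\Psi(z')$, and $d_t=(z'_t-z_t)\bmod m\in K\cup\{0\}$ for all $t$. Let $C_t$ consist of the $d_t$ cyclically consecutive candidates starting with $c_{z_t}$. For every candidate $c$,
$$\mathbf 1[c\in C_t]=\mathbf 1[c\in C^{<z'_t}]-\mathbf 1[c\in C^{<z_t}]+\mathbf 1[z'_t<z_t].\tag{4}$$
Let $y=|\{t:z'_t<z_t\}|$. Substitute $c=u_t(a)$ in (4) and sum over $t$. Since $S_a(z)=S_a(z')$, agent $a$ has score $y$. Next sum (4) over all $c$ and $t$. Since $Z(z)=Z(z')$, we get $\sum_t|C_t|=my$. Finally, some $d_t$ is nonzero. So the sequence is $K$-balanced, a contradiction. This proves the claim.

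Now let $z$ be uniformly random, and let $H$ denote entropy. By the claim and Lemma 6,
$$\tau\log m=H(z)\le H(\Psi(z))+\tau\log(m-|K|).$$
An integer-valued random variable with variance $\sigma^2$ has entropy at most $\frac12\log\bigl(2\pi e(\sigma^2+\frac1{12})\bigr)$ (see [10]). Each $S_a(z)$ is a sum of $\tau$ independent indicators, so its variance is at most $\tau/4$. Hence $H(S_a(z))\le\frac12\log(6\tau)$. Also, $Z$ takes at most $m\tau$ values. Subadditivity of entropy gives (3).

For the second bound, suppose that $\tau\ge\tau_0=\lceil8n\log n/\Lambda_K\rceil$. The first $\tau_0$ levels have no $K$-balanced sequence either. Since $\Lambda_K\ge1/n$, we have $\tau_0\le8n^3$. Then (3), applied to these levels, yields
$$8n\log n\le\frac n2\bigl(\log(48n^3)+\log(8n^4)\bigr)=\frac n2(\log384+7\log n)<8n\log n,$$
a contradiction. ∎

*Proof of Theorem 3.* Take $K=[k]$. A $K$-balanced sequence is equitable with positive score, so the first claim follows from Proposition 1. For $k=m-1$, we have $\Lambda=\log m\ge1$, and a blocking profile has $\tau<8n\log n$. Inserting this into the right-hand side of (3) gives $\tau\log m\le(\frac12+o(1))\,n\log n$. ∎

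### 4.2 The Loss Does Not Grow with the Number of Levels

The next theorem matches Theorem 2 whenever $k/\gcd(k,m)$ is bounded, and in particular when $k$ divides $m$.

**Theorem 4.** *Let $k<m\le n$ and $k'=k/\gcd(k,m)$. Every complete profile with $\tau$ levels has an equitable sequence with score at least*
$$\frac{k\tau}m-8(1+\ln k')\,n\log n .$$

*Proof.* Partition the candidates into groups of size $\gcd(k,m)$, and treat each group as one candidate. This preserves $k/m$, so we may assume $k=k'$.

Start with all committees empty and run phases $i=1,\dots,k$. In phase $i$, let $K=\{k-i+1,\dots,k\}$, so that $\Lambda_K\ge i/m$. As long as at least $8(m/i)\,n\log n$ levels have an empty committee, Proposition 1 gives a $K$-balanced sequence on those levels, which we adopt. Every such step fills at least one level, so the phase ends. Throughout, every agent has score $\frac1m\sum_t|C_t|$.

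A level whose final committee has size at most $k-i$ was still empty after phase $i$. Therefore
$$k\tau-\sum_t|C_t|=\sum_{i=1}^k|\{t:|C_t|\le k-i\}|\le8mn\log n\sum_{i=1}^k\frac1i .$$
Dividing by $m$ proves the theorem. ∎

## 5 Epilogue

If nobody abstains and empty committees are allowed, enough levels force an equitable sequence. For $m\le n^{1-\varepsilon}$, we determined their number up to a constant factor for every committee size $k<m$. The committee size enters the egalitarian and the equitable threshold through the same quantity $\log\frac m{m-k}$, and exact equality costs a further factor of $\Theta(n)$.

**Other Variants.** Above the threshold, only the search problem remains, and our proof gives no efficient algorithm for it. Already for $m=2$, such an algorithm would find a nonzero kernel vector with entries in $\{-1,0,1\}$ for every sufficiently wide 0/1-matrix. By splitting each row into its binary digits, it would do the same for sufficiently wide matrices over $\mathbb Z_q$. This is a form of the short integer solution problem, whose hardness is a standard cryptographic assumption [1].

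**Outlook.** We leave three questions open.

- What is the leading constant of $T_Q$ for general $k$? The first open case is $m=3$ and $k=1$.
- Is the factor $1+\ln k'$ in Theorem 4 needed?
- How does $T_Q$ behave for $m=n^{1-o(1)}$? Construction 1 then requires very small recovery sets, which leads to locally decodable codes with few queries.
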